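# Stable Push-Based Load Balancing over Unknown Finite-Variance Servers Takes Θ(log log T) Queue-Length Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vargaftik, Keslassy and Orda showed that multiple dispatchers can keep $n$ servers of unknown speeds strongly stable at any positive message rate. We determine how much further the communication can be reduced in their model, where arrivals and services are only known to have finite variance.

Suppose that the dispatchers learn about the servers only by sampling queue lengths, and that the policy is strongly stable on every admissible instance. We prove that it takes at least $(\kappa-o(1))\log_3\log T$ samples in $T$ time slots. Here $\kappa$ is the least number of servers that can carry the load, so $\kappa=n$ at high load. The bound holds on every instance whose arrivals are light-tailed and leave a slot empty with positive probability.

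We also give a strongly stable policy that takes at most $n\log_3\log T+O(1)$ samples in expectation, where simultaneous samples of one server count once. With $\alpha\ge2$ finite service moments, the base $3$ becomes $\alpha+1$ in both bounds. With light tails, $\log_3\log T$ becomes $\log^*T$. If servers may also initiate messages, a finite expected number of messages suffices over the infinite horizon. These policies use a shared clock and unbounded memory.

## I. Introduction

**Background.** When server speeds are heterogeneous and unknown, dispatchers need feedback even to keep the queues stable. The Local Shortest Queue ($LSQ$) framework of Vargaftik, Keslassy and Orda [1] shows that little feedback is enough. For every $r>0$, it provides policies that use at most $rT$ updates in expectation over $T$ slots and keep the expected time-averaged backlog bounded. This guarantee, called strong stability, requires only finite second moments. It has a price: the backlog bound in [1] grows in proportion to $1/r$.

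Policies without feedback fail, so the true cost of stability lies between zero and $rT$. One might expect the dispatchers to learn the speeds and then fall silent. However, an estimate is wrong with positive probability, and a server that stays overloaded accumulates a linear backlog. The dispatchers must therefore keep checking. We ask how often.

**Related work.** To our knowledge, the best earlier guarantees for unknown speeds and queue-length feedback use a positive message rate at each fixed load. Zhou, Shroff and Wierman [2] generalize $LSQ$ and prove heavy-traffic optimality under light tails and a positive update probability. Luo and Zubeldia [3], [4] study policies that sample periodically, with arbitrarily long periods. Mendelson and Kuang [5] trade message rate against the accuracy of the dispatcher's view. Their servers stay silent until an error threshold is crossed, an idea that we use in Section V.

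The closest impossibility result is due to Gamarnik, Tsitsiklis and Zubeldia [6]. It concerns weakly symmetric policies with $o(\log n)$ bits of memory and message rate $o(n^2)$. They also attain stability in a Markovian model at any positive message rate. Our lower bound restricts neither memory nor symmetry. Work on learning to dispatch [7], [8] estimates the speeds from observed service completions, which are not available for free here.

Several of our tools are classical. The lower bound uses a change of measure in the style of Lai and Robbins [9]. The policy uses medians of repeated estimates [10] and a standard argument for moments of first-passage times [11]. Doubly logarithmic and iterated-logarithmic numbers of rounds also occur in batched learning [12], [13]. There, each round reveals many observations. Here, a sample reveals a single queue length, and the main task is to determine how much evidence that number carries.

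**Contributions.** We obtain the following results for fixed numbers of servers and dispatchers, as $T\to\infty$.

*Lower bound.* Consider a push-based policy that is strongly stable whenever the services have $\alpha\ge2$ finite moments. It needs $(\kappa-o(1))\log_{\alpha+1}\log T$ queue-length samples (Theorem 1). This holds on every instance with regular arrivals, as defined in Section II. Poisson arrivals with geometric services, the setting simulated in [1], are an example. If stability is required only under light tails, the bound is $(\kappa-o(1))\log^*T$.

*Matching policy.* We attain both bounds with $n$ in place of $\kappa$ (Theorem 2). The leading constant is thus exact at high load, when simultaneous samples of one server count once. At a lower-order extra cost, the policy also satisfies the backlog bound that [1] gives for perfect information, provided that no single server's rate exceeds the total arrival rate.

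*Server-initiated messages.* With hybrid push and pull communication, the total number of messages can have finite expectation. It cannot be deterministically bounded on all instances (Propositions 1 and 2).

## II. System model

We use the model of [1], with $m\ge1$ dispatchers and $n\ge2$ servers. Logarithms are natural unless a base is shown. We write $\log^*T$ for the number of applications of $\log_2$ needed to bring $T$ down to at most $1$.

**Time slots.** Slots $t=0,1,\dots$ are synchronized. In each slot, jobs arrive, each dispatcher forwards its batch to one server, and the servers then work.

**Dispatchers.** Dispatcher $j$ receives $a^j(t)$ jobs. The totals $a(t)=\sum_j a^j(t)$ are identically distributed, with mean $\lambda>0$ and second moment $\lambda^{(2)}<\infty$. Each $a(t)$ is independent of all arrivals before slot $t$. The division of $a(t)$ among the dispatchers is otherwise arbitrary. We call the arrivals *regular* if $a(t)$ has a finite exponential moment and $\mathbb P(a(t)=0)>0$.

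**Servers.** Server $i$ can complete $s_i(t)\in\mathbb Z_+$ jobs in slot $t$. These variables are i.i.d. over time, with mean $\mu_i>0$ and second moment $\mu_i^{(2)}<\infty$. The $n$ service processes, the arrivals and the policy's random bits are mutually independent. If $a_i(t)$ jobs are sent to server $i$, then
$$Q_i(t+1)=[Q_i(t)+a_i(t)-s_i(t)]^+,\qquad Q_i(0)=0.$$

**Admissibility.** An *instance* specifies the arrival and service laws, subject to $\epsilon=\sum_i\mu_i-\lambda>0$. Let
$$\kappa=\min\Big\{|\mathcal T|:\ \mathcal T\subseteq\{1,\dots,n\},\ \sum_{i\in\mathcal T}\mu_i>\lambda\Big\}.$$
Thus $\kappa=n$ whenever $\epsilon\le\min_i\mu_i$. We consider two kinds of instance classes, each with an associated growth function $\Lambda$.

| Class | Condition | $\Lambda(T)$ |
|---|---|---|
| $\mathcal I_\alpha$, $\alpha\ge2$ | every $s_i(t)$ has a finite $\alpha$-th moment | $\log_{\alpha+1}\log T$ |
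| $\mathcal I_{\exp}$ | $a(t)$ and every $s_i(t)$ have a finite exponential moment | $\log^*T$ |

The moment assumptions of $\mathcal I_2$ are those of [1], and those of $\mathcal I_{\exp}$ are those of [2].

**Communication.** In a *push-based* policy, a dispatcher may sample server $i$ at the start of slot $t$ and learn $Q_i(t)$. Routing and sampling decisions may depend arbitrarily on the clock, random bits, and the arrivals and samples seen so far. The policy knows the class but not the instance.

Let $N_i(T)$ be the number of slots $t<T$ in which at least one dispatcher samples server $i$, and let $N(T)=\sum_iN_i(T)$. The number of individual dispatcher updates lies between $N(T)$ and $mN(T)$.

**Definition 1 (Strong stability).** A policy is strongly stable on an instance if
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_i\mathbb E[Q_i(t)]<\infty .$$
It *stabilizes* a class if it is strongly stable on every instance in that class.

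Below, $C$ denotes a constant that may change from line to line. It may depend on the instance and other fixed parameters, but never on time or on a stage index.

## III. A lower bound for push-based policies

The base $\alpha+1$ has a simple explanation. To keep loading a server until time $T$, a policy must rule out a slower server with error probability $O(1/T)$. A slower server can hide its backlog with one large burst of service. As a result, a sample at time $\tau$ reduces the error by a factor of at most about $\tau^{\alpha}$. The sampling times must then satisfy $\tau_{k+1}\lesssim(\tau_1\cdots\tau_k)^\alpha$, so $\log\tau_k$ grows at most like $(\alpha+1)^k$.

**Theorem 1.** Let $\mathcal I$ be $\mathcal I_\alpha$ or $\mathcal I_{\exp}$, and let a push-based policy stabilize $\mathcal I$. On every instance in $\mathcal I$ with regular arrivals, and for every $\eta>0$,
$$\lim_{T\to\infty}\mathbb P\big(N(T)\ge(\kappa-\eta)\Lambda(T)\big)=1 .$$
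This holds even if the dispatchers pool their information and know the arrival law.

*Proof.* Let $A_i(T)=\sum_{t<T}a_i(t)$. For $c>0$, say that server $i$ is *$c$-trusted at $T$* if
$$A_i(T)\ge\big((\mu_i-\epsilon)^++c\big)T .$$
Such a server would be overloaded if its rate were lowered to a value that still keeps the system admissible.

**Lemma 1.** Consider any non-anticipating policy that is strongly stable on a given instance.

(a) For every $i$ and $c>0$, $\ \mathbb P(A_i(T)\ge(\mu_i+c)T)=O(1/T)$.

(b) Suppose that the arrivals are regular. For every $\eta>0$ there is $c>0$ such that, for all large $T$, at least $\kappa$ servers are $c$-trusted at $T$ with probability at least $1-\eta$.

The proof is in Appendix A.

Let $1\le\tau_1<\tau_2<\cdots$ be the sampling times of server $i$. We ignore time $0$, where the queue is known. Say that server $i$ *covers* $T$ under the following condition:

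- for $\mathcal I_\alpha$: $\ \gamma\sum_{\tau_l<T}\log\tau_l\ge\log T$, where $\gamma>\alpha$ is fixed;
- for $\mathcal I_{\exp}$: some $\tau_l$ lies in $[\sqrt{\log_2T},\,T)$.

Fix $i$ and $c$. Let $E_T$ be the event that server $i$ is $c$-trusted at $T$, does not cover $T$, and has $N_i(T)\le(\log T)^{1/4}$. We first prove that
$$\mathbb P(E_T)\to0. \tag{1}$$

**A slower server.** Choose $\mu'$ with
$$(\mu_i-\epsilon)^+<\mu'<\min\{\mu_i,\ (\mu_i-\epsilon)^++c\}.$$
Let $\nu$ be the law of $s_i(t)$. Replace it by the law $\nu'$ of $\xi s+J$, where $s\sim\nu$, $\xi$ and $J$ are independent and are chosen as follows.

- For $\mathcal I_{\exp}$, take $J=0$.
- For $\mathcal I_\alpha$, fix $\beta\in(\alpha,\gamma)$ and take $\mathbb P(J=z)=\zeta z^{-\beta-1}$ for $z\ge1$. Here $\zeta>0$ is small enough that $\mathbb P(J=0)\ge1/2$ and $\mathbb E[J]<\mu'$.
- In both cases, $\xi$ is Bernoulli with mean $\theta=(\mu'-\mathbb E[J])/\mu_i\in(0,1)$.

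The modified server has rate $\mu'$. The new instance is admissible and belongs to $\mathcal I$. Denote its probability law by $\mathbb P'$. Lemma 1(a) gives
$$\mathbb P'(E_T)=O(1/T). \tag{2}$$

**Comparing the two instances.** Let $\omega$ consist of all arrivals, all random bits, and the services of the other servers. It has the same law in both instances. Let $h=(q_1,q_2,\dots)$ list the values sampled from server $i$ before $T$, and put $\tau_0=q_0=0$.

Given $\omega$ and $q_1,\dots,q_{l-1}$, the time $\tau_l$ and all inputs to server $i$ before $\tau_l$ are determined. In particular, $(\omega,h)$ determines whether $E_T$ occurs. Moreover,
$$\mathbb P(h\mid\omega)=\prod_lK_l(q_l),\qquad \mathbb P'(h\mid\omega)=\prod_lK'_l(q_l). \tag{3}$$
Here $K_l$ and $K'_l$ are the laws, under $\nu$ and $\nu'$, of a queue that starts at $q_{l-1}$ and receives these inputs for $\tau_l-\tau_{l-1}$ slots.

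For $\mathcal I_{\exp}$, we have $\nu'\ge\theta\nu$, so $K_l'\ge\theta^{\tau_l-\tau_{l-1}}K_l$. On $E_T$, this gives
$$\mathbb P'(h\mid\omega)\ge\theta^{\sqrt{\log_2T}}\,\mathbb P(h\mid\omega)=T^{-o(1)}\,\mathbb P(h\mid\omega),$$
and (1) follows from (2).

For $\mathcal I_\alpha$, we use the following bound on the evidence in one sample. It is the key step.

**Lemma 2.** There is a constant $C_0$ such that the following holds for all large integers $r$, uniformly in $q_0\ge0$, $g\ge1$ and the inputs. Let a queue start at $q_0$ and receive inputs $x_1,\dots,x_g\in\{0,\dots,4^r\}$. Let $K$ and $K'$ be the laws of its final length under $\nu$ and $\nu'$. Then
$$K\big(\{q:\ K'(q)<e^{-C_0r}g^{-\beta}\}\big)\le C_0/r .$$

The proof is in Appendix B.

Take $r=\lceil\sqrt{\log T}\rceil$. By regularity, $\max_{t<T}a(t)\le4^r$ with probability $1-o(1)$. Given such an $\omega$, the probability that one of the first $(\log T)^{1/4}$ samples before $T$ falls in the exceptional set of Lemma 2 is at most $C_0(\log T)^{-1/4}$.

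On $E_T$, outside these two unlikely events, (3) gives
$$\mathbb P'(h\mid\omega)\ge e^{-C_0r(\log T)^{1/4}}\prod_l\tau_l^{-\beta}\ge T^{-\beta/\gamma-o(1)}\ge T^{-\beta/\gamma-o(1)}\,\mathbb P(h\mid\omega).$$
The middle inequality holds because server $i$ does not cover $T$. By (2), $\mathbb P(E_T)\le T^{\beta/\gamma-1+o(1)}+o(1)$, which proves (1).

**Counting samples.** Let $\mathcal C(T)$ be the number of servers that cover $T$. Lemma 1(b) and (1) imply
$$\psi(T):=\mathbb P\big(N(T)\le(\log T)^{1/4},\ \mathcal C(T)<\kappa\big)\to0. \tag{4}$$

Consider $\mathcal I_\alpha$. Put $X=\log\log T$ and $T_x=\lceil\exp(e^x)\rceil$ for $0\le x\le X$. For a given server, let $\sigma_k=\gamma\sum_{l\le k}\log\tau_l$. If the server covers $T_x$, let $k$ be the least index with $\sigma_k\ge e^x$. Then $\tau_k<T_x$, so $\log\tau_k<e^x$ and
$$e^x\le\sigma_k<(1+\gamma)e^x .$$
Hence $x$ lies in the interval of length $\log(1+\gamma)$ that ends at $\log\sigma_k$. There is at most one such interval per sample, so
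$$\int_0^X\mathcal C(T_x)\,dx\le N(T)\log(1+\gamma). \tag{5}$$

Let $G=\{N(T)\le\kappa X\}$. Outside $G$ the desired bound already holds, since $\log(1+\alpha)>1$. On $G$, we have $N(T_x)\le(\log T_x)^{1/4}$ for all $x\in[4\log(\kappa X),X]$. By (4),
$$\mathbb E\Big[\mathbb 1_G\int_0^X\mathbb 1\{\mathcal C(T_x)<\kappa\}\,dx\Big]\le4\log(\kappa X)+\int_0^X\psi(T_x)\,dx=o(X). \tag{6}$$
Markov's inequality and (5) now give $N(T)\ge(\kappa-o(1))X/\log(1+\gamma)$ with probability tending to one. Since $\gamma>\alpha$ was arbitrary, the claim follows.

For $\mathcal I_{\exp}$, put $T_0=2$ and $T_{j+1}=2^{T_j^2}$, and let $X=\max\{j:T_j\le T\}$. Since $4T_{j+1}^2\le2^{4T_j^2}$, we have $X\ge\log^*T-O(1)$. A server that covers $T_j$ is sampled in $[T_{j-1},T_j)$, so $\sum_{j=1}^X\mathcal C(T_j)\le N(T)$. Also, $\log T_j\ge e^j$ for $j\ge1$. Thus (6) holds with sums in place of integrals, and the claim follows in the same way. ∎

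Both instances in the proof have the same arrivals. The theorem therefore remains true if, as in [1], every dispatcher is required to receive jobs with probability bounded away from zero.

## IV. A matching policy

### A. The Audit policy

Define
$$\rho_i=\min\{1,\mu_i/\lambda\},\qquad p_i^*=\frac{\rho_i}{\sum_l\rho_l},\qquad \delta=1-\frac1{\sum_l\rho_l}.$$
Admissibility and $n\ge2$ give $\sum_l\rho_l>1$. Hence $\delta>0$ and $\lambda p_i^*\le(1-\delta)\mu_i$. If $\max_i\mu_i\le\lambda$, then $\delta=\epsilon/\sum_i\mu_i$.

The policy estimates $p^*$ and then repeatedly audits its estimate. To audit a server, it slightly raises that server's load for a long time and takes one sample at the end.

All dispatchers take the same samples in the same slots. They therefore compute the same routing vector $\pi(t)$ without talking to each other. Each sends its batch to a server drawn from $\pi(t)$ with private random bits.

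**Parameters.** The policy depends on a set $\mathcal S$ of positive integers with $1\in\mathcal S$, and on the class:

- for $\mathcal I_\alpha$, let $g_k=\lceil2^{(\alpha+1)^k+k^2}\rceil$ and $R=\lceil20(\alpha+1)\rceil$;
- for $\mathcal I_{\exp}$, let $g_k=w_k^{10}$, where $w_0=2$ and $w_{k+1}=2^{w_k}$, and let $R=1$.

Put $L_k=\lceil g_{k-1}^{1/9}\rceil$ and $\ell_k=n(2R-1)(L_k^3+L_k)$. Stage $k\ge1$ consists of a *prefix* $[t_k,t_k')$ followed by $n$ *windows* of $g_k$ slots each. Thus $t_1=0$, $t_k'=t_k+\ell_k$ and $t_{k+1}=t_k'+ng_k$.

**Trials.** A trial of server $i$ with parameter $L$ sends all jobs to server $i$ for $L^3$ slots, and then sends all jobs to another server for $L$ slots. It samples $Q_i$ before, between and after these two periods, obtaining $x_0,x_1,x_2$. If $x_1-x_0\le L^2$, it returns $1$. Otherwise it returns
$$\frac{(x_1-x_2)/L}{(x_1-x_2)/L+(x_1-x_0)/L^3}.$$

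> **Algorithm 1: Audit($\mathcal S$), stage $k$**
>
> 1. *Prefix.* If $k\in\mathcal S$ or stage $k-1$ raised an alarm, **calibrate**: run $2R-1$ trials of each server $i$ with parameter $L_k$, let $\hat\rho_i$ be the larger of $1/k$ and their median, and set $p_i^k=\hat\rho_i/\sum_l\hat\rho_l$. Otherwise, set $p^k=p^{k-1}$ and route by $p^k$ during the prefix.
> 2. *Windows.* For $i=1,\dots,n$, route by $(1-1/k)p^k+\mathbf e_i/k$ for $g_k$ slots, where $\mathbf e_i$ is the $i$-th unit vector. Then sample $Q_i$, and raise an **alarm** if it exceeds $2^k$.

### B. Stability and sampling cost

Let $B=\lambda^{(2)}+\sum_i\mu_i^{(2)}$.

**Theorem 2.** Let $\mathcal I$ be $\mathcal I_\alpha$ or $\mathcal I_{\exp}$. On every instance in $\mathcal I$, the corresponding policy Audit($\mathcal S$) satisfies the following.

(i) The expected total number of alarms is finite, and
$$\mathbb E[N(T)]\le n\Lambda(T)+O\big(1+|\mathcal S\cap[1,\Lambda(T)]|\big).$$

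(ii) The system is strongly stable.

(iii) If $\mathcal S$ is infinite, then
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_i\mu_i\,\mathbb E[Q_i(t)]\le\frac{B}{2\delta}.$$

With $\mathcal S=\{1\}$, the cost is at most $n\Lambda(T)+O(1)$. With $\mathcal S=\{1,2,4,\dots\}$, it is at most $(n+o(1))\Lambda(T)$, and (iii) applies.

For comparison, the proof of [1, Theorem 1] bounds the quantity in (iii) by $(B+2mn\lambda C_{\rm view})\sum_i\mu_i/(2\epsilon)$, where $C_{\rm view}$ bounds the expected error of the local views. When $\max_i\mu_i\le\lambda$, part (iii) is exactly this bound with $C_{\rm view}=0$.

*Proof.* For large $k$, both parameter choices satisfy
$$g_k\ge\max\{g_{k-1}^{8/3},\,2^{k^2}\},\qquad g_{k-1}\le t_k\le t_k'\le Cg_{k-1},\qquad \ell_k\le Cg_{k-1}^{1/3}. \tag{7}$$
The finitely many earlier stages contribute only constants, so we take $k$ large throughout.

Let $\mathcal F_t$ be the history before slot $t$. It determines $Q(t)$ and $\pi(t)$. Squaring the queue recursion, as in [1], gives
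$$\mathbb E[Q_i(t+1)^2-Q_i(t)^2\mid\mathcal F_t]\le\mathbb E[a_i(t)^2\mid\mathcal F_t]+\mu_i^{(2)}-2\big(\mu_i-\lambda\pi_i(t)\big)Q_i(t). \tag{8}$$
Summed over $i$, the first two terms on the right are at most $B$. We also use the crude bound $\mathbb E[Q_i(t)^2]\le\lambda^{(2)}t^2$.

Fix $\eta>0$ with $2\lambda\eta<\delta\min_i\mu_i$. Let $I_k$ be the event that $p^k$ is *inaccurate*, meaning that $\max_i|p_i^k-p_i^*|>\eta$. Let $F_k$ be the event that stage $k$ calibrates and $I_k$ occurs. The next two lemmas bound the errors of calibrations and audits.

**Lemma 3.** For large $k$, $\ \mathbb P(F_k\mid\mathcal F_{t_k})\le g_k^{-2}$.

**Lemma 4.** Let $k$ be large, and condition on the history at the start of window $i$ of stage $k$. If $\lambda\pi_i\ge\mu_i+k^{-4}$ in this window, then its sample raises no alarm with probability at most $g_k/(4g_{k+1})$.

The proofs are in Appendices C and D.

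**Unsafe stages are rare.** In the windows of stage $k$, every server has spare capacity at least
$$\Delta_k=\min_i\Big\{\mu_i-\lambda\Big(p_i^k+\frac{1-p_i^k}{k}\Big)\Big\}.$$
Let $U_k=\{\Delta_k<k^{-4}\}$ and $u_k=\mathbb P(U_k)$. Outside $I_k$, every slot of these windows satisfies
$$\mu_i-\lambda\pi_i(t)\ge\delta\mu_i-2\lambda\eta>0\qquad\text{for all }i. \tag{9}$$
Hence $U_k\subseteq I_k$.

Every coordinate of $p^k$ is at least $1/(nk)$, so $1-p_i^k\ge1/(nk)$. If stage $k+1$ does not calibrate, then
$$\Delta_{k+1}\ge\Delta_k+\frac{\lambda}{nk^2(k+1)}\ge\Delta_k+2k^{-4}. \tag{10}$$
In that case, $U_{k+1}$ implies $\Delta_k<-k^{-4}$. Then $U_k$ occurs, and a server determined at time $t_k'$ meets the hypothesis of Lemma 4 but raises no alarm. If stage $k+1$ does calibrate, then $U_{k+1}$ implies $F_{k+1}$. Consequently,
$$u_{k+1}\le u_k\frac{g_k}{4g_{k+1}}+g_{k+1}^{-2}.$$
Multiplying by $g_{k+1}$ and iterating gives
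$$u_k\le C2^{-k}/g_k. \tag{11}$$

For $t\in[t_k',t_{k+1}]$, the queue $Q_i(t)$ is at most $Q_i(t_k')$ plus the total arrivals in $[t_k',t)$. These arrivals are independent of $U_k$. By (7), (11) and the Cauchy–Schwarz inequality,
$$\mathbb E[Q_i(t)\mathbb 1_{U_k}]\le Cg_{k-1}\sqrt{u_k}+Cg_ku_k\le C2^{-k}, \tag{12}$$
$$\mathbb E[Q_i(t_{k+1})^2\mathbb 1_{U_k}]\le Cg_{k-1}^2+Cg_k^2u_k\le C2^{-k}t_{k+1}. \tag{13}$$
Outside $U_k$, summing (8) gives
$$\mathbb E\Big[Q_i(t)^2+2\Delta_k\sum_{v=t_k'}^{t-1}Q_i(v)\ \Big|\ \mathcal F_{t_k'}\Big]\le Q_i(t_k')^2+Bt. \tag{14}$$
In particular, (7), (13) and (14) imply $\mathbb E[Q_i(t_{k+1})^2]\le Ct_{k+1}$.

**Alarms are rare.** Let $t$ be the end of window $i$ in stage $k$, and let $d=k^{-4}$. Except with probability $u_k+Cg_{k-1}/(dg_k)$, the event $U_k$ fails and $Q_i(t_k')\le dg_k/2$. Unrolling the queue recursion then gives
$$Q_i(t)\le\max_{0\le v\le t-t_k'}(M_v-dv/2),$$
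where $M_v$ sums the martingale differences $a_i-s_i-(\lambda\pi_i-\mu_i)$ over the last $v$ slots before $t$.

Each $M_v$ is a difference of two values of a martingale, so Doob's inequality gives $\mathbb E[\max_{v\le w}M_v^2]\le Cw$. Splitting the range of $v$ into dyadic intervals, the displayed maximum exceeds $2^k$ with probability at most
$$\sum_{j\ge0}\frac{C2^j}{(2^k+d2^{j-1})^2}\le\frac{C}{d2^k}=Ck^42^{-k}.$$
All these probabilities are summable in $k$, so the expected number of alarms is finite.

Since $t_k\ge g_{k-1}$, at most $\Lambda(T)+O(1)$ stages begin before $T$. Each takes $n$ samples in its windows, and each calibration takes at most $3n(2R-1)$. This proves (i).

**Inaccurate stages cost little.** An inaccurate vector may be safe but leave very little spare capacity. To account for this, define
$$Y_k=\frac{\mathbb 1_{I_k}}{\max\{\Delta_k,k^{-4}\}}\le k^4,\qquad y_k=\mathbb E[Y_k].$$
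An accurate calibration sets $Y_k=0$. Without a calibration, $p^k=p^{k-1}$ and (10) applies. Therefore
$$Y_k\le Y_{k-1}\mathbb 1_{U_{k-1}^c}+k^4\big(\mathbb 1_{U_{k-1}}+\mathbb 1_{F_k}\big). \tag{15}$$
By (11) and Lemma 3, $\sup_kY_k$ is integrable, so $y_k$ is bounded. By the Borel–Cantelli lemma, only finitely many $F_k$ occur. If $\mathcal S$ is infinite, then $Y_k=0$ eventually, and dominated convergence gives $y_k\to0$.

Put $z_k=y_k+y_{k-1}+k^42^{-k}$. Multiply (15) by $Q_i(t_k)^2$, and bound the three resulting terms by (14), (13) and Lemma 3, respectively:
$$\mathbb E[Y_kQ_i(t_k)^2]\le Ck^4g_{k-2}^2+Bt_ky_{k-1}+Ck^42^{-k}t_k\le Cz_kt_k .$$
Adding the arrivals in the prefix gives
$$\mathbb E[Y_kQ_i(t_k')^2]\le Cz_kt_k+Ck^4\ell_k^2\le Cz_kt_k .$$
Now multiply (14) by $Y_k\mathbb 1_{U_k^c}$, take expectations, and use (12) on $U_k$. For $t\in[t_k',t_{k+1}]$, we obtain
$$\sum_{v=t_k'}^{t-1}\mathbb E[Q_i(v)\mathbb 1_{I_k}]\le Cz_kt .$$
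The prefix itself satisfies
$$\sum_{v=t_k}^{t_k'-1}\mathbb E[Q_i(v)]\le\ell_k\big(C\sqrt{t_k}+\lambda\ell_k\big)\le Ct_k^{5/6}\le Cz_kt_k .$$

Call a slot *exceptional* if it lies in one of the finitely many early stages, in a prefix, or in a stage whose vector is inaccurate. Let $\mathcal E(T)$ be the expected sum of all queue lengths over the exceptional slots before $T$. We have shown that
$$\mathcal E(T)\le C+C\sum_{k:\,t_k<T}z_k\min\{T,t_{k+1}\}.$$
The times $t_k$ grow at least geometrically. Thus $\mathcal E(T)=O(T)$ always, and $\mathcal E(T)=o(T)$ when $\mathcal S$ is infinite.

**The backlog.** Sum (8) over all servers and all $t<T$. Use (9) in the non-exceptional slots, and $\mu_i-\lambda\pi_i(t)\ge-\lambda$ in the others. This gives
$$2\sum_{t<T}\sum_i(\delta\mu_i-2\lambda\eta)\,\mathbb E[Q_i(t)]\le BT+C\mathcal E(T),$$
which proves (ii). The policy does not depend on $\eta$. For infinite $\mathcal S$, we may therefore let $T\to\infty$ and then $\eta\to0$, which proves (iii). ∎

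## V. Server-initiated messages

Hybrid communication, also considered in [1], lets a server report its queue length on its own initiative. Silence can then stand for a successful audit.

**Proposition 1.** There is a hybrid policy that stabilizes $\mathcal I_2$ and whose total number of messages over the infinite horizon has finite expectation on every instance.

*Proof.* Run Audit($\{1\}$) with one change. At the end of its window in stage $k$, server $i$ is not sampled. Instead, it reports to all dispatchers if and only if its queue exceeds $2^k$. These times are deterministic, so the server needs only the clock.

The routing is unchanged, and so is stability. Messages now occur only in alarms and calibrations, each of which uses a bounded number. Theorem 2(i) completes the proof. ∎

The expectation cannot be replaced by a deterministic bound.

**Proposition 2.** For every hybrid policy that stabilizes $\mathcal I_{\exp}$, there is an instance in $\mathcal I_{\exp}$ on which no constant bounds the total number of messages almost surely.

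*Proof.* Take two instances with the same Poisson arrivals of total rate $1$, and with geometric services on $\mathbb Z_+$. In instance $b\in\{1,2\}$, server $b$ has rate $2$ and the other servers have total rate $1/3$. Their laws $\mathbb P_1$ and $\mathbb P_2$ are equivalent on every finite horizon.

Suppose that the message count is bounded under $\mathbb P_1$, and let $k$ be its largest value of positive probability. Choose $t$ such that the event $G$ of having sent $k$ messages before slot $t$ has positive probability. On $G$, almost surely no further message is sent under either law. All routing on $G$ is thus a fixed function of the arrivals, the random bits and the services before slot $t$. The two laws of these variables are equivalent.

Lemma 1(a) gives $\mathbb P_2(A_1(T)\ge T/2)\to0$. By absolute continuity, $\mathbb P_1(G\cap\{A_1(T)\ge T/2\})\to0$. Lemma 1(a), applied to the other servers in instance 1, also gives $\mathbb P_1(A_1(T)<T/2)\to0$. Hence $\mathbb P_1(G)=0$, a contradiction. ∎

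## VI. Discussion

**The cost of a general guarantee.** On one and the same Poisson–geometric instance, a policy that stabilizes $\mathcal I_2$ needs $\Omega(\log\log T)$ samples, while one that stabilizes $\mathcal I_{\exp}$ needs only $O(\log^*T)$. The extra samples rule out heavy-tailed servers that are not actually present. The proof of the stronger bound relies on replies containing only the queue length.

**Scope of the policy.** Theorem 1 applies to all push-based policies, including those in the $LSQ$ family. Audit serves to show that the bound is tight. It stores routing probabilities rather than views of the queues, and it relies on service laws that never change. Its constants are large, and its guarantees are asymptotic in time. It also uses unbounded memory, so it does not address the finite-memory tradeoffs of [6].

## VII. Conclusion

Under finite-variance assumptions, push-based strong stability takes $\Theta(\log\log T)$ queue-length samples. At high load with regular arrivals, the optimal cost is $(1+o(1))\log_3\log T$ sampling times per server. More service moments increase the base, light tails reduce the cost to $\log^*T$, and server-initiated messages make its expectation finite.

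## VIII. Future work

**Individual updates.** If every dispatcher's update is counted separately, our leading constants are $\kappa$ and $mn$. Dispatchers might signal to each other through the queues, and the exact dependence on $m$ remains open.

**Lower loads.** When $\kappa<n$, our bounds on $N(T)$ differ by the factor $n/\kappa$. A policy that identifies and audits only a smallest sufficient set of servers may close this gap.

## References

[1] S. Vargaftik, I. Keslassy, and A. Orda. LSQ: Load balancing in large-scale heterogeneous systems with multiple dispatchers. *IEEE/ACM Transactions on Networking*, 2020. arXiv:2003.02368.

[2] X. Zhou, N. Shroff, and A. Wierman. Asymptotically optimal load balancing in large-scale heterogeneous systems with multiple dispatchers. arXiv:2002.08908, 2020.

[3] Y. Luo and M. Zubeldia. Heavy-traffic optimality of Skip-the-Longest-Queues in heterogeneous service systems. arXiv:2503.02982, 2025.

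[4] Y. Luo and M. Zubeldia. Load balancing policies in heterogeneous systems: Non-monotone stability and heavy-traffic optimality. arXiv:2510.14284, 2025.

[5] G. Mendelson and X. Kuang. Load balancing using sparse communication. arXiv:2206.02410, 2022.

[6] D. Gamarnik, J. N. Tsitsiklis, and M. Zubeldia. Stability, memory, and messaging trade-offs in heterogeneous service systems. *Mathematics of Operations Research*, doi:10.1287/moor.2021.1191. arXiv:2007.07219.

[7] T. Choudhury, G. Joshi, W. Wang, and S. Shakkottai. Job dispatching policies for queueing systems with unknown service rates. arXiv:2106.04707, 2021.

[8] S. van Kempen, J. Sanders, F. Sloothaak, and M. G. Wolf. Learning Adaptive SED for heterogeneous load balancing. arXiv:2609.06881, 2026.

[9] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1):4–22, 1985.

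[10] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[11] A. Gut. *Stopped Random Walks: Limit Theorems and Applications*. Springer, 2nd edition, 2009.

[12] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44(2):660–681, 2016.

[13] A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. In *COLT*, 2017.

## Appendix: Proofs of lemmas

### A. Proof of Lemma 1

Strong stability gives a constant $K_0>0$ with $\sum_{t<T}\sum_i\mathbb E[Q_i(t)]\le K_0T$ for all $T$. Let $S_i(T)$ and $W_i(T)$ be the potential and the unused service of server $i$ before $T$. Then
$$A_i(T)=S_i(T)-W_i(T)+Q_i(T). \tag{16}$$

**(a)** Let $G=\{Q_i(T)\ge cT/2\}$. Services from slot $T$ on are independent of $G$. Hence, for $0\le u\le cT/(4\mu_i)$,
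$$\mathbb E[Q_i(T+u)]\ge\mathbb P(G)(cT/2-\mu_iu)\ge\mathbb P(G)\,cT/4 .$$
Summed over $u$, the left side is $O(T)$, so $\mathbb P(G)=O(1/T)$. Chebyshev's inequality gives $\mathbb P(S_i(T)\ge(\mu_i+c/2)T)=O(1/T)$. Part (a) follows from (16). We have also shown that $Q_i(T)/T\to0$ in probability.

**(b)** Let $H=\lceil4K_0/\eta\rceil$. With probability at least $1-\eta/2$, we have $\sum_{t<T}\sum_iQ_i(t)\le HT/2$. In that case, each server has $Q_i(t)\le H$ in at least $T/2$ slots.

Let $G_t$ be the event that, in each of the slots $t,\dots,t+H$, no job arrives and every server has positive potential service. It has a fixed probability $\theta_0>0$ and is independent of the history before $t$. The variables
$$\mathbb 1\{Q_i(t)\le H\}\,(\mathbb 1_{G_t}-\theta_0)$$
are bounded, centered, and uncorrelated at distances greater than $H$. Their sum over $t<T$ is therefore $o(T)$ in probability.

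Thus, with probability at least $1-\eta/2-o(1)$, each server $i$ has at least $\theta_0T/3$ slots $t<T-H$ in which $Q_i(t)\le H$ and $G_t$ occurs. Each such slot forces unused service in $[t,t+H]$. It follows that $W_i(T)\ge2c_0T$, where $c_0=\theta_0/(6(H+1))$.

Put $c=\min\{c_0,\lambda\}/(n+2)$. By (16) and the law of large numbers, for large $T$ the following hold with probability at least $1-\eta$:
$$A_i(T)\le(\mu_i-c_0)T\quad\text{for all }i,\qquad\sum_iA_i(T)\ge(\lambda-c)T .$$
Since $n\ge2$, they imply $A_i(T)\ge(\mu_i-\epsilon+c_0-c)T$. So every server with $\mu_i\ge\epsilon$ is $c$-trusted, and every untrusted server has $A_i(T)<cT$. The set $\mathcal T$ of trusted servers therefore satisfies
$$\sum_{i\in\mathcal T}(\mu_i-c_0)\ge\lambda-(n+1)c>\max\{0,\lambda-c_0\}.$$
Hence $\mathcal T$ is nonempty and $\sum_{i\in\mathcal T}\mu_i>\lambda$, so $|\mathcal T|\ge\kappa$. ∎

### B. Proof of Lemma 2

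Put $b=4^r$. For services $s=(s_1,\dots,s_g)$, the final queue length is
$$\Phi(s)=\max\Big\{q_0+\sum_{v=1}^g(x_v-s_v),\ \max_{1\le u\le g}\sum_{v>u}(x_v-s_v)\Big\}. \tag{17}$$

The probability $\mathbb P(J=z)$ is within constant factors of $(1+z)^{-\beta-1}$, and $1+z+d\le(1+z)(1+d)$. Convolving with the law of $\xi s$, which has an atom at $0$, gives $c_1>0$ such that, for all $z,d\ge0$,
$$\nu'(z)\ge c_1(1+z)^{-\beta-1},\qquad\nu'(z+d)\ge c_1(1+d)^{-\beta-1}\nu'(z). \tag{18}$$

**Step 1: reaching at least $q$.** Couple the services by $s_v'=\xi_vs_v+J_v$. Obtain $s''$ from $s'$ by setting $J_v=0$ in the last $\min\{r,g\}$ slots. The law of $s''$ is that of $s'$ conditioned on an event of probability at least $2^{-r}$.

By (17), $\Phi(s'')\ge\Phi(s)$ unless some suffix of length greater than $r$ has $\sum(s_v'-s_v)>0$. The summands are i.i.d., with negative mean and finite variance. Kolmogorov's inequality on dyadic ranges bounds the probability of this exception by $C_1/r$. Thus, for all $q$,
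$$K'[q,\infty)\ge2^{-r}\big(K[q,\infty)-C_1/r\big). \tag{19}$$

**Step 2: landing near $q$.** Let $q\ge\max\{0,q_0-bg\}$, and now let $s$ have i.i.d. coordinates with law $\nu'$. For each $u$, write (17) as
$$\Phi(s)=\max\{V_u,\ G_u-s_u\},\qquad V_u=\max_{u\le w\le g}\sum_{v>w}(x_v-s_v).$$
Neither $V_u$ nor $G_u$ depends on $s_u$. They satisfy
$$V_g=0,\qquad V_{u+1}\le V_u\le V_{u+1}+b,\qquad G_u\le q_0+bg\le q+2bg .$$

Let $D_u$ be the set of integers $z\ge0$ with $\max\{V_u,G_u-z\}\in[q,q+b]$. Put $M=2bg+1$ and $\phi(z)=\min\{z+1,M\}$. We claim that $\Phi(s)\ge q$ implies
$$\sum_{u=1}^g\sum_{z\in D_u}\phi(z)\nu'(z)\ge\frac{c_1}{\beta}\,gM^{-\beta}. \tag{20}$$

If $V_1\ge q$, the largest $u$ with $V_u\ge q$ has $V_u\in[q,q+b]$. For this $u$, every $z\ge2bg$ belongs to $D_u$. By (18), these values contribute at least $c_1M^{1-\beta}/\beta$, which suffices.

If $V_1<q$, then every $u$ has $V_u<q$ and $G_u\ge q$. The value $z=G_u-q$ lies in $D_u\cap[0,2bg]$ and contributes at least $c_1(1+z)^{-\beta}\ge c_1M^{-\beta}$. Summing over $u$ proves (20).

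Let $\chi_u=\mathbb 1\{\sum_{v\ne u}s_v\le bg\}$. If some $\chi_u$ equals $1$, then $\sum_v\phi(s_v)\le M+bg+g\le2M$. So $\sum_u\chi_u\phi(s_u)\le2M$ always. Also, $s_u\in D_u$ exactly when $\Phi(s)\in[q,q+b]$, and $s_u$ is independent of $(\chi_u,D_u)$. Therefore
$$
\begin{aligned}
2M\,K'[q,q+b]&\ge\mathbb E\Big[\sum_u\chi_u\,\phi(s_u)\,\mathbb 1\{s_u\in D_u\}\Big]
=\mathbb E\Big[\sum_u\chi_u\sum_{z\in D_u}\phi(z)\nu'(z)\Big]\\
&\ge\frac{c_1}{\beta}\,gM^{-\beta}\ \mathbb P\Big(\Phi(s)\ge q,\ \sum_vs_v\le bg\Big).
\end{aligned}
$$
Using $M\le3bg$ and Markov's inequality, we obtain, for a constant $c_2>0$,
$$K'[q,q+b]\ge c_2\,b^{-\beta-1}g^{-\beta}\big(K'[q,\infty)-\mu'/b\big). \tag{21}$$

**Step 3: landing exactly at $q$.** If $\Phi(s)=q+d$, adding $d$ to $s_g$ makes the final length $q$. By (18), $K'(q)\ge c_1(1+d)^{-\beta-1}K'(q+d)$. Averaging over $d=0,\dots,b$ gives
$$K'(q)\ge c_1(1+b)^{-\beta-2}K'[q,q+b]. \tag{22}$$

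Finally, let $Y\sim K$. We have $\mathbb P(K[Y,\infty)<2C_1/r)\le2C_1/r$. Markov's inequality for the total service gives $\mathbb P(Y<q_0-bg)\le\mu_i/b$. Outside these two events, (19) yields, for large $r$,
$$K'[Y,\infty)-\mu'/b\ge2^{-r}C_1/r-\mu'4^{-r}\ge4^{-r}.$$
Then (21) and (22) give $K'(Y)\ge e^{-C_0r}g^{-\beta}$ for a suitable $C_0$. ∎

### C. Proof of Lemma 3

Consider a trial of server $i$ with $L=L_k$, and fix a small $\zeta>0$. Let $Z_v$ be the sum of $a-s_i$ over its first $v$ slots. Call the trial *good* if both of the following hold:

- $|Z_v-(\lambda-\mu_i)v|\le\zeta L^3$ for all $v\le L^3$;
- the potential service of server $i$ in the last $L$ slots is within $\zeta L$ of $\mu_iL$.

Given any past, Kolmogorov's inequality shows that the trial is good except with probability $C/L$. In $\mathcal I_{\exp}$, the maximal Chernoff bound improves this to $Ce^{-L/C}$.

For any initial backlog,
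$$Z_{L^3}\le x_1-x_0\le Z_{L^3}-\min_{0\le v\le L^3}Z_v .$$
In a good trial, $(x_1-x_0)^+/L^3$ is therefore within $2\zeta$ of $(\lambda-\mu_i)^+$.

If $x_1-x_0\le L^2$, then $(\lambda-\mu_i)^+\le2\zeta+1/L$, and the trial returns $1$. Otherwise $x_1>L^2$. For large $L$, the queue then cannot empty in the last $L$ slots, so $(x_1-x_2)/L$ is within $\zeta$ of $\mu_i$. In both cases, the output is within $O(\zeta+1/L)$ of
$$\frac{\mu_i}{\mu_i+(\lambda-\mu_i)^+}=\rho_i .$$

For small $\zeta$ and large $k$, the vector $p^k$ is thus accurate unless at least $R$ trials of some server are not good. In $\mathcal I_\alpha$, this has probability at most
$$n4^R(C/L_k)^R\le Cg_{k-1}^{-20(\alpha+1)/9}\le g_k^{-2},$$
because $g_k\le g_{k-1}^{\alpha+1}$ for large $k$. In $\mathcal I_{\exp}$, the probability is at most
$$C\exp\big(-g_{k-1}^{1/9}/C\big)\le2^{-20g_{k-1}^{1/10}}=g_k^{-2}.\qquad∎$$

### D. Proof of Lemma 4

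Write $g=g_k$, $d=k^{-4}$ and $\mu=\mu_i$. Let $X_u$ and $S_u$ be the input and the potential service of server $i$ in the last $u$ slots of the window. If the sample raises no alarm, then
$$X_u-S_u\le2^k\qquad\text{for all }u\le g. \tag{23}$$

For $x\ge0$, we have $e^{-x}\le1-x+x^2/2$. Hence, for $\vartheta>0$, every slot of the window satisfies
$$\mathbb E[e^{-\vartheta a_i(t)}\mid\mathcal F_t]\le\exp\big(-\vartheta(\mu+d)+\vartheta^2\lambda^{(2)}/2\big).$$
Taking $\vartheta=d/(2\lambda^{(2)})$ gives
$$\mathbb P\big(X_u\le(\mu+d/2)u\big)\le\exp\big(-ud^2/(8\lambda^{(2)})\big). \tag{24}$$

**The class $\mathcal I_{\exp}$.** For large $k$, (23) implies $X_g\le(\mu+d/2)g$ or $S_g\ge(\mu+d/4)g$. By (24) and the Chernoff bound, this has probability at most $2e^{-d^2g/C}$. Since $g_{k+1}=2^{10g^{1/10}}$, the claim follows.

**The class $\mathcal I_\alpha$.** Let $u_0=\lceil(\log g)^2\rceil$. Since $\log g$ is of order $(\alpha+1)^k$, we have $u_0=2^{O(k)}$ and $u_0d^2/\log g\to\infty$. Apply (24) to all $u_0\le u\le g$. Except with probability $g^{-\alpha}$, we get $X_u\ge(\mu+d/2)(u-u_0)$ for all $u\le g$. In that case, (23) implies
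$$S_u\ge(\mu+d/2)u-h\qquad\text{for all }u\le g, \tag{25}$$
where $h=2^k+(\mu+1)u_0=2^{O(k)}$.

The sequence $S_u$ is a random walk with i.i.d. nonnegative steps. Let $\sigma$ be the first $u\ge1$ at which the inequality in (25) fails, capped at $g$. Since $S_\sigma\ge S_{\sigma-1}$,
$$d\sigma/2\le(S_\sigma-\mu\sigma)+h+\mu+1 .$$

We use the following moment inequality [11, Chapter 1, Section 5]. Suppose that a random walk has i.i.d. steps with mean $\mu$ and a finite moment of order $\alpha\ge2$. Then every bounded stopping time $\sigma$ satisfies $\mathbb E|S_\sigma-\mu\sigma|^\alpha\le C\,\mathbb E[\sigma^{\alpha/2}]$, where $C$ depends only on $\alpha$ and the step law.

It follows that
$$\tfrac d2\|\sigma\|_\alpha\le C\|\sigma\|_\alpha^{1/2}+h+\mu+1,$$
so $\|\sigma\|_\alpha\le C(h/d+d^{-2})=2^{O(k)}$. Event (25) forces $\sigma=g$. By Markov's inequality, the probability of no alarm is therefore at most $2^{O(k)}g_k^{-\alpha}$. Finally, for large $k$,
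$$\frac{g_{k+1}}{g_k^{\alpha+1}}\le2^{(k+1)^2+1-(\alpha+1)k^2}\le2^{-k^2},$$
so this probability is at most $g_k/(4g_{k+1})$. ∎
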